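\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Pr\'ekopa-Leindler inequality on Wiener space]{An elementary proof of the Pr\'ekopa-Leindler inequality on Wiener space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60B, 60H; Secondary 28C}
\keywords{Pr\'ekopa-Leindler inequality, abstract Wiener space, $H$-convexity, log-concave measures, bisection}

\begin{abstract}
We give a short proof of the Pr\'ekopa-Leindler inequality of Feyel and
\"Ust\"unel for an abstract Wiener measure with an $H$-log-concave density.
The functions are nonnegative and measurable, and the hypothesis is assumed
only almost surely for each pair of Cameron-Martin shifts. Averaging the
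logarithm of the hypothesis leads to continuous functions on $\R^n$, and a
bisection of boxes finishes the proof. No form of the Pr\'ekopa-Leindler or
Brunn-Minkowski inequality is assumed.
\end{abstract}

\maketitle

\section{Introduction}
\noindent
The inequality of Pr\'ekopa and Leindler is the basic tool in the study of
log-concave measures (cf.\ \cite{Pre,Lei} and the survey \cite{Gar}). Feyel and
\"Ust\"unel have carried it to an abstract Wiener space, equipped with the
Gauss measure times an $H$-log-concave density \cite[Theorem 8]{FU2}. In their
theorem, which is Theorem \ref{main} below, three nonnegative measurable
functions are compared only along the Cameron-Martin directions, with Gaussian
weights, and outside a null set which depends on the directions. The purpose of
this note is to prove it, under the same hypotheses, by elementary means.

Three approaches are available in the literature. The first proof of
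\cite{FU2} uses measure transportation on the Wiener space and renormalized
Carleman-Fredholm Jacobians. The second proof of \cite{FU2}, which is the
closest to ours, applies the finite dimensional inequality on slices and
concludes with reverse martingales. On a slice the functions are only
measurable and the hypothesis holds only for almost every pair of points, so
this argument rests on the essential supremum form of the inequality, due to
Brascamp and Lieb \cite{BL}. The third approach, initiated by Borell
\cite{Bor2}, goes through stochastic calculus and variational formulas of
Bou\'e-Dupuis type \cite{BD}. On path space it has been used by Hariya
\cite{Har} for Pr\'ekopa's theorem, and by Hartmann \cite[Theorem 6]{Hart} for
three functions under an almost sure hypothesis.

We start from the fact that the hypothesis is linear in the logarithms of the
functions, hence it can be integrated against any absolutely continuous
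probability. One such integration removes the null sets, the lack of regularity
and the infinite dimension together. What remains is the inequality for
continuous functions on $\R^n$, which we prove in all dimensions at once from
the intermediate value theorem and the arithmetic-geometric mean inequality.
There is no transport map, stochastic calculus, essential Minkowski sum or
induction on the dimension. The whole proof consists of Lemma \ref{box} and
Section \ref{wiener}. The last section is a complement: the same bisection gives
\cite[Theorem 5]{FU2}, where the hypothesis is pointwise and the measure is a
probability on a separable Fr\'echet space with log-concave finite dimensional
projections.

Each ingredient has antecedents, and our contribution is the way they are put
together. Cutting two sets in the same proportion by parallel hyperplanes is
the device of Hadwiger and Ohmann \cite{HO} (cf.\ also Borell \cite{Bor1} for
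measures with densities). Keeping at each step the half on which an inequality
fails is the idea of the localization lemma of Lov\'asz and Simonovits
\cite{LS}. The stability of $H$-convexity under Gaussian smoothing is recorded
in \cite[Theorem 3.1]{FU1}, and the reduction to bounded logarithms is also used
in \cite{Hart}.

\section{Notations and preliminaries}
\noindent
We fix $s,t\in(0,1)$ with $s+t=1$. We write $\rho(f)$ for $\int f\,d\rho$ and
use the convention $0\cdot\infty=0$.

Let $(W,H,\mu)$ be an abstract Wiener space: $\mu$ is a centered Gauss measure
on the separable Fr\'echet space $W$, with dense Cameron-Martin space
$(H,|\cdot|)$. Translations by elements of $H$ preserve the $\mu$-null sets, so
we may work with Borel versions of measurable functions. A measurable $q\geq 0$
is called $H$-log-concave (cf.\ \cite{FU1}) if, for each $h,k\in H$ and
$\lambda\in(0,1)$,
\begin{equation}\label{q}
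q(w+\lambda h+(1-\lambda)k)\geq q(w+h)^\lambda\,q(w+k)^{1-\lambda}
\qquad\mu\text{-a.s.}
\end{equation}

Take a sequence in $W^*\subset H$ which separates the points of $W$, and
orthonormalize it in $H$ to obtain $(e_i)$. We identify the span of
$e_1,\ldots,e_n$ with $\R^n$ and put
$\pi_nw=\sum_{i\leq n}\langle w,e_i\rangle e_i$ (if $W$ is finite dimensional,
we stop at $n=\dim W$). Under $\mu$, the vector $\pi_nw$ has the standard Gauss
law $\gamma_n$ and is independent of $w-\pi_nw$. For a bounded Borel function
$F$ on $W$, set
$$
F_n(x)=\int_WF(x+w-\pi_nw)\,d\mu(w),\qquad x\in\R^n .
$$
The maps $\pi_n$ generate the Borel sigma algebra of $W$, hence, by martingale
convergence,
\begin{equation}\label{mart}
F_n\circ\pi_n=E[F\,|\,\pi_n]\longrightarrow F\qquad\text{in }L^1(\mu).
\end{equation}

\section{Bisection in finite dimension}
\noindent
A box is a product of compact intervals. For a box $I\subset\R^n$ we denote its
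volume by $|I|$ and write $f[I]=\int_If\,dx$.

\begin{lemma}\label{box}
Let $m,f,g\geq0$ be continuous functions on $\R^n$ such that
$m(sx+ty)\geq f(x)^sg(y)^t$ for all $x,y$. Then, for any boxes $I$ and $J$,
$$
m[sI+tJ]\geq f[I]^s\,g[J]^t .
$$
In particular $\int m\,dx\geq(\int f\,dx)^s(\int g\,dx)^t$.
\end{lemma}

\begin{proof}
Adding to $m$ a constant, which is sent to zero afterwards, we may assume that
$m>0$. Fix $\kappa\in(0,1)$ and call a pair of boxes $(I,J)$ \emph{bad} if
\begin{equation}\label{bad}
m[sI+tJ]<\kappa\,f[I]^s\,g[J]^t .
\end{equation}
It suffices to show that there is no bad pair.

Suppose that $(I,J)$ is bad, so that $f[I]>0$ and $g[J]>0$. Take a longest one
among the $2n$ sides of $I$ and $J$. Say it belongs to $I$, the other case being
symmetric. Halving this side cuts $I$ into a lower box $I'$ and an upper box
$I''$. By the intermediate value theorem, a parallel hyperplane cuts $J$ into a
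lower box $J'$ and an upper box $J''$ with $g[J']/g[J]=f[I']/f[I]$. Then
\begin{align*}
f[I]^sg[J]^t&=f[I']^sg[J']^t+f[I'']^sg[J'']^t,\\
m[sI+tJ]&=m[sI'+tJ']+m[sI''+tJ''].
\end{align*}
The first identity holds because the proportions are equal and $s+t=1$. The
second holds because the boxes on its right are the two parts into which a
hyperplane cuts $sI+tJ$. Hence $(I',J')$ or $(I'',J'')$ is bad.

Repeating this, we get a decreasing sequence of bad pairs $(I_j,J_j)$. The
maximal side length is at least halved every $2n$ steps, so $I_j$ and $J_j$
shrink to points $x$ and $y$. The arithmetic-geometric mean inequality, applied
to each side, gives $|sI_j+tJ_j|\geq|I_j|^s|J_j|^t>0$. Therefore
$$
\frac{m[sI_j+tJ_j]}{|sI_j+tJ_j|}
<\kappa\left(\frac{f[I_j]}{|I_j|}\right)^s\left(\frac{g[J_j]}{|J_j|}\right)^t .
$$
In the limit, $0<m(sx+ty)\leq\kappa f(x)^sg(y)^t$, which contradicts the
hypothesis. For the last assertion, let $I=J$ increase to $\R^n$.
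\end{proof}

\section{The inequality on an abstract Wiener space}\label{wiener}
\noindent
The following is Theorem 8 of \cite{FU2}. The values $s=0$ and $s=1$, which are
allowed there, are settled by taking $h=k=0$.

\begin{thm}\label{main}
Let $a,b,c:W\to[0,\infty]$ be measurable. Suppose that, for each $h,k\in H$,
\begin{equation}\label{hyp}
a(w+sh+tk)\,e^{-\frac12|sh+tk|^2}\geq
\Big(b(w+h)\,e^{-\frac12|h|^2}\Big)^s\Big(c(w+k)\,e^{-\frac12|k|^2}\Big)^t
\end{equation}
outside a $\mu$-null set which may depend on $h$ and $k$. If $q$ is an
$H$-log-concave density and $d\nu=q\,d\mu$, then
$$
\nu(a)\geq\nu(b)^s\,\nu(c)^t .
$$
\end{thm}

\begin{proof}
By (\ref{q}), the functions $aq,bq,cq$ also satisfy (\ref{hyp}), so we may take
$q=1$.

\smallskip\noindent
\emph{Bounded logarithms.} Suppose first that $A=\log a$, $B=\log b$ and
$C=\log c$ are bounded. Fix $n$ and $\eps>0$, and let $\sigma$ be the law of
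$\eps\pi_nw+(w-\pi_nw)$ under $\mu$. The two summands are independent and the
law of the first is equivalent to $\gamma_n$, hence $\sigma\ll\mu$. For
$F\in\{A,B,C\}$ and $x\in\R^n$, put
$$
F_{n,\eps}(x)=\int_WF(w+x)\,d\sigma(w)=\int_{\R^n}F_n(x+\eps z)\,d\gamma_n(z).
$$
This function is continuous, being the convolution of the bounded function
$F_n$ with a Gaussian kernel.

Given $x,y\in\R^n$, take the logarithm of (\ref{hyp}) with $h=x$, $k=y$, and
integrate it with respect to $\sigma$. The exceptional set is $\sigma$-null, so
we obtain, for \emph{every} $x$ and $y$,
$$
A_{n,\eps}(sx+ty)-\tfrac12|sx+ty|^2\geq
s\big(B_{n,\eps}(x)-\tfrac12|x|^2\big)+t\big(C_{n,\eps}(y)-\tfrac12|y|^2\big).
$$
After exponentiation this is the hypothesis of Lemma \ref{box}, which gives
\begin{equation}\label{approx}
\gamma_n\big(e^{A_{n,\eps}}\big)\geq
\gamma_n\big(e^{B_{n,\eps}}\big)^s\,\gamma_n\big(e^{C_{n,\eps}}\big)^t .
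\end{equation}
As $\eps\to0$, the Gaussian kernels form an approximate identity, so
$F_{n,\eps}\to F_n$ in $L^1(\gamma_n)$. All these functions are bounded by
$\sup|F|$, and the exponential is Lipschitz on bounded intervals. Together with
(\ref{mart}), this shows that
$$
\lim_{n}\,\lim_{\eps\to0}\gamma_n\big(e^{F_{n,\eps}}\big)
=\lim_n\mu\big(e^{F_n\circ\pi_n}\big)=\mu\big(e^F\big).
$$
Thus (\ref{approx}) yields $\mu(a)\geq\mu(b)^s\mu(c)^t$.

\smallskip\noindent
\emph{General case.} The hypothesis (\ref{hyp}) can be written as
\begin{equation}\label{hyp2}
a(w+sh+tk)\geq r\,b(w+h)^s\,c(w+k)^t,\qquad r=e^{-\frac{st}{2}|h-k|^2}\leq1 .
\end{equation}
For $N\geq1$, it is inherited by
$$
a'=(a\wedge N)\vee N^{-1},\quad b'=(b\wedge N)\vee N^{-2/s},\quad
c'=(c\wedge N)\vee N^{-2/t}.
$$
Indeed, if $b(w+h)<N^{-2/s}$ or $c(w+k)<N^{-2/t}$, the new right hand side of
(\ref{hyp2}) is at most $N^{-2}N=N^{-1}$. Otherwise it exceeds neither the old
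right hand side nor $N$. Since $a',b',c'$ have bounded logarithms, we get
$$
\mu(a)+N^{-1}\geq\mu(a')\geq\mu(b')^s\mu(c')^t\geq\mu(b\wedge N)^s\,\mu(c\wedge N)^t ,
$$
and the theorem follows by monotone convergence as $N\to\infty$.
\end{proof}

\begin{remark}
It matters that we average the logarithms. If (\ref{hyp}) itself is integrated,
H\"older's inequality goes in the wrong direction. The conditional expectations
of $a,b,c$ given $\pi_n$ do satisfy (\ref{hyp}), but this is
\cite[Theorem 9]{FU2}, which is deduced there from Theorem \ref{main}. For the
logarithms only the linearity and the positivity of the integral are needed.
\end{remark}

\begin{remark}
The null sets cannot be ignored. On $W=\R$, the functions $a=0$,
$b=1_{\{0\}}$, $c=1$ satisfy (\ref{hyp}) almost surely for each $h,k$, but not
everywhere. Thus the pointwise Pr\'ekopa-Leindler inequality does not apply
directly to the slices of $a,b,c$.
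\end{remark}

\section{The case of a Fr\'echet space}
\noindent
This section is not needed for Theorem \ref{main}. As in \cite{FU2}, a
probability on $\R^n$ is called log-concave if its convolution with each
continuous, compactly supported, log-concave function is log-concave. The
bisection can be run with infinitely many coordinates, and it then proves
Theorem 5 of \cite{FU2}.

\begin{thm}
Let $\rho$ be a Borel probability on a separable Fr\'echet space $E$, whose
images under all continuous linear maps $E\to\R^n$, $n\geq1$, are log-concave.
If $m,f,g\geq0$ are Borel functions with $m(sx+ty)\geq f(x)^sg(y)^t$ for all
$x,y\in E$, then $\rho(m)\geq\rho(f)^s\rho(g)^t$.
\end{thm}

\begin{proof}
By the Lusin-Souslin theorem, a separating sequence in $E^*$ defines a linear
Borel isomorphism of $E$ onto a Borel subspace of $\R^\N$. Extending the
functions by zero, we may take $E=\R^\N$.

Let $\tau$ be a marginal of $\rho$ on $\R^n$, and let $p$ be its convolution
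with a continuous log-concave probability density supported in
$Q=[-\eps,\eps]^n$. Lemma \ref{box}, applied to $p,p,p$, gives for boxes
$I,J\subset\R^n$
$$
\tau(sI+tJ+2Q)\geq p[sI+tJ+Q]\geq p[I+Q]^s\,p[J+Q]^t\geq\tau(I)^s\tau(J)^t .
$$
Letting $\eps\to0$ we obtain, for every choice of the weights $s,t$,
\begin{equation}\label{bm}
\tau(sI+tJ)\geq\tau(I)^s\tau(J)^t .
\end{equation}
By decreasing limits, (\ref{bm}) holds also for $\rho$ and boxes of $\R^\N$.

Suppose that a one dimensional marginal $\tau$ has an atom $u$, and let $J$ be a
compact interval not containing $u$. Then
$\tau(\{u\})\tau(J)\leq\tau(su+tJ)\to0$ as $t\to0$, so $\tau$ is the Dirac mass
at $u$. Freezing all such coordinates at their values and deleting them, we may
assume that every hyperplane $\{x_i=u\}$ is $\rho$-null. If no coordinate is
left, there is nothing to prove.

We may also assume that $f,g$ are bounded and that $\rho(m)<\infty$. By the
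regularity of $\rho$, we can decrease $f,g$ to nonnegative upper
semi-continuous functions, and increase $m$ to a strictly positive lower
semi-continuous function, changing the integrals as little as we wish. Write
now $f[I]=\int_If\,d\rho$. Since there are boxes of measure arbitrarily close
to one, it suffices again to show that no pair of boxes satisfies (\ref{bad}).

The cutting step in the proof of Lemma \ref{box} applies to any prescribed side
of $I$ or $J$, because the hyperplanes are null. Starting from a bad pair, we
halve the sides in an order in which each of them recurs infinitely often. We
obtain bad pairs $(I_j,J_j)$ shrinking to points $x,y$, and (\ref{bad}) and
(\ref{bm}) give
$$
\inf_{sI_j+tJ_j}m\leq\kappa\,\big(\sup_{I_j}f\big)^s\big(\sup_{J_j}g\big)^t .
$$
By semi-continuity $0<m(sx+ty)\leq\kappa f(x)^sg(y)^t<\infty$, which contradicts
the hypothesis.
\end{proof}

\end{document}
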